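# A square-root law for the categorical poll of CatMADS

Claude

*Autonomous unpublished manuscript*

## Abstract

CatMADS polls the $m$ categorical components nearest to the incumbent, for a distance tuned to the problem. Its implementation takes $m\approx\sqrt N$ on empirical grounds, where $N$ is the number of components. This work asks how many neighbors are needed before some tuning of the distance removes all spurious local minima, and shows that $\sqrt N$ is the threshold.

Consider $n$ variables with $\ell$ categories each, where $n,\ell\to\infty$, and let $m=N^{\alpha}$. If $\alpha>1/2$, every objective on the categorical set admits one-hot weights for which all local minima are global. If $\alpha<1/2$, a random objective has $(1+o(1))N/(m+1)$ local minima for all weights simultaneously, so tuning does not reduce their number. General product kernels with positive correlations lower the count to $N^{1-2\alpha+o(1)}$ and no further, so they have the same threshold.

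For all $n$ and $\ell$, the worst-case threshold for one-hot weights is determined within a factor $n$. With two variables it is exactly $\sqrt N+1$.

## 1 Introduction

Direct search methods for blackbox problems with categorical variables must decide which combinations of categories are neighbors. CatMADS [1] makes this decision with a distance fitted to data and a number of neighbors $m$. Each neighbor costs one evaluation, and each omitted component may hide an improvement.

It is suggested in [1] that a well-chosen distance may justify a small $m$. The implementation uses a weighted one-hot distance and $m=\max(2,\sqrt N)$, a formula retained after preliminary tests. The present work studies how far a well-chosen distance can go:

> With the best possible tuning of the distance, how many neighbors are needed for all local minima to be global?

### Notation

The set $\{1,\dots,\ell\}$ is denoted $[\ell]$. The categorical set is $\mathcal X^{\rm cat}=[\ell_1]\times\dots\times[\ell_n]$ with all $\ell_i\ge2$, and
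$$N=\prod_{i=1}^n\ell_i,\qquad L=\sum_{i=1}^n\ell_i .$$
The letters $u,v,h$ denote categorical components, also viewed as words, and $a,b,c$ denote categories. The constant word $(a,\dots,a)$ is written $\bar a$. The quantitative component is $z$.

### 1.1 Scope

The problems considered minimize $f(u,z)$ over a feasible set $\Omega$. Most results concern a function $F:\mathcal X^{\rm cat}\to\mathbb R$, such as the restriction $f(\cdot,z)$ seen by a categorical poll. A *random objective* is a function $F$ whose values are independent draws from one continuous distribution. All $N!$ rankings of the components are then equally likely.

The distance may be chosen with complete knowledge of $F$. The lower bounds therefore apply to every learning procedure, whatever its budget. The upper bounds show that the lower bounds are sharp; they do not provide a way to learn the distance.

### 1.2 Objectives, contributions and organization

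The first objective is to find the worst-case threshold $m^*$ for one-hot weights on $[\ell]^n$. It equals $\ell+1$ for $n=2$. It has order $\ell^{\lfloor n/2\rfloor}$ for fixed $n$, and is $(1+2\sqrt{\ell-2})^{n+o(n)}$ for fixed $\ell\ge3$.

The second objective is to measure what tuning achieves below the threshold, including with richer distances. For a random objective, with $n,\ell\to\infty$ and $m=N^\alpha$, the least attainable number of local minima is as follows.

| Class of distances | $\alpha<1/2$ | $\alpha>1/2$ |
|---|---|---|
| One-hot weights, latent embeddings, sums of metrics | $(1+o(1))\,N/(m+1)$ | $1$ |
| Product kernels with positive correlations | $N^{1-2\alpha+o(1)}$ | $1$ |

The third objective is to examine when the square root remains sufficient in the presence of quantitative variables.

Section 2 defines the distances and studies how often a component can be polled. Section 3 treats the worst case, Section 4 random objectives, and Section 5 quantitative variables.

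### 1.3 Essential concepts of CatMADS

For a distance $d$ and $1\le m\le N-1$, the neighborhood $\mathcal N(u;m)$ consists of $u$ and the $m$ other components nearest to $u$.

**Definition 1 (Categorical local minimum).** A component $u$ is a *local minimum* of $F$ if $F(u)\le F(v)$ for all $v\in\mathcal N(u;m)$. It is *spurious* if it is not a global minimum. The number of local minima is denoted $Z(F,d,m)$.

Four types of mixed-variable local minima are defined in [1]. Here they are understood with the value of $m$ used by the poll. For the unconstrained function $f(u,z)=F(u)+\|z\|^2$, each type consists exactly of the points $(u,0)$ where $u$ is a local minimum of $F$. Hence every lower bound below applies to all four types.

### 1.4 Related work

The closest work is the continuation of [1]. In [2], the distance is induced by a Gaussian-process kernel, either a one-hot kernel or a product of similarity matrices. In [3], variable-wise Wasserstein distances are added. Latent embeddings of categories appear in [4]. These works construct distances and assess them numerically. No bound on the number of neighbors required by an optimally tuned distance appears to be known.

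On a fixed graph of degree $m$, a random objective has $N/(m+1)$ local minima on average [5]. Normal approximations are given in [6], and [7] is a recent review. In the present setting the graph is directed, its in-degrees can be very large, and it is selected after the objective is known. Points of large in-degree are called hubs [8]. A square root also governs the average degree of navigable graphs [9], but there the edges are chosen freely and the objectives are distances to targets.

The proofs borrow Katona's cycle method [10], the meet-in-the-middle splitting of [11], Rényi's representation of order statistics [12], Finner's inequality [13], and the usual count of cells in a hyperplane arrangement.

## 2 Product distances and their hubs

### 2.1 Classes of distances

**Definition 2 (Product distance).** A *product distance* is a function
$$d(u,v)=\sum_{i=1}^n d_i(u_i,v_i),$$
where each $d_i$ is symmetric, zero on the diagonal and positive elsewhere. It is

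- *geometric* if all $d_i$ satisfy the triangle inequality, or if all have the form $d_i(a,b)=\|\phi_i(a)-\phi_i(b)\|_2^2$;
- *one-hot* if $d_i(a,b)=\theta_{i,a}+\theta_{i,b}$ for $a\ne b$, with positive weights $\theta_{i,a}$.

One-hot distances are those implemented in [1], and they are geometric.

Neighborhoods do not change under increasing transformations of $d$. Definition 2 therefore covers the kernel distance $\sqrt{2-2\prod_iT_i(u_i,v_i)}$ of [2] whenever the matrices $T_i$ have unit diagonal and other entries in $(0,1)$: take $d_i=-\ln T_i$. The one-hot kernel gives a one-hot distance, and Gaussian kernels on latent embeddings give geometric distances. Conversely, every product distance has the neighborhoods of such a kernel, since the matrices $(e^{-t\,d_i(a,b)})_{a,b}$ are positive definite for large $t$.

Throughout, distances are assumed to have **no ties**: $d(u,v)\ne d(u,v')$ for $v\ne v'$. Otherwise a tie-breaking rule could select the neighbors in place of the distance. With $B(u;R)=\{v:d(u,v)\le R\}$, it follows that
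$$h\in\mathcal N(u;m)\iff |B(u;d(u,h))|\le m+1. \tag{1}$$

Ties occur only on finitely many hyperplanes in the space of weights, or of entries $d_i(a,b)$. Thus ties and zero weights can be removed by an arbitrarily small perturbation. Such a perturbation preserves strict inequalities, so it cannot enlarge the balls in (1). The constructions below are therefore described before perturbation.

### 2.2 Hubs above the square root

The first result shows that slightly more than $\sqrt N$ neighbors allow prescribed components to be polled from everywhere.

**Theorem 1 (Universal hubs).** *Let $H\subseteq\mathcal X^{\rm cat}$ be a nonempty set using at most $r$ categories of each variable. If*
$$m+1\ge\prod_{i=1}^n\big(r+2\sqrt{\ell_i}\big),$$
*then some one-hot distance satisfies $H\subseteq\mathcal N(u;m)$ for every $u$. When $r\le\min_i\sqrt{\ell_i}$, the condition $m+1\ge3^n\sqrt N$ suffices.*

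*Proof.* Set $\theta_{i,a}=0$ if $a=h_i$ for some $h\in H$, and $\theta_{i,a}=\frac12\ln\ell_i$ otherwise. Fix $u$. Every $h\in H$ is at distance $R=\sum_i\theta_{i,u_i}$ from $u$, and
$$|B(u;R)|\le\sum_v e^{R-d(u,v)}=\prod_{i=1}^n\Big(e^{\theta_{i,u_i}}+\sum_{a\ne u_i}e^{-\theta_{i,a}}\Big)\le\prod_{i=1}^n\big(\sqrt{\ell_i}+r+\sqrt{\ell_i}\big).$$
The result follows from (1). ∎

Taking $H=\{h\}$ with $h$ a global minimizer removes all spurious local minima of any $F$.

### 2.3 Hubs below the square root

For geometric distances, the construction above is nearly optimal.

**Lemma 1 (In-degree of a hub).** *For a geometric distance, each component $h$ belongs to at most $L^2(m+1)^2$ neighborhoods $\mathcal N(u;m)$.*

*Proof.* First, every product distance satisfies
$$|B(u;2R)|\le L\,|B(u;R)|^2. \tag{2}$$
Indeed, let $v\in B(u;2R)$, and let $j\in[n]$ be the largest index with $\sum_{i<j}d_i(u_i,v_i)\le R$. By maximality, $\sum_{i>j}d_i(u_i,v_i)\le R$. Hence both words
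$$(v_1,\dots,v_{j-1},u_j,\dots,u_n)\quad\text{and}\quad(u_1,\dots,u_j,v_{j+1},\dots,v_n)$$
lie in $B(u;R)$. Together with the pair $(j,v_j)$, which takes at most $L$ values, they determine $v$.

Let $I=\{u:h\in\mathcal N(u;m)\}$. By (1) and (2), it suffices to cover $I$ by at most $L$ balls $B(u;2d(u,h))$ with $u\in I$. Under the triangle inequality, the ball centered at an element of $I$ farthest from $h$ is enough.

In the squared Euclidean case, write $d(u,v)=\|\phi(u)-\phi(v)\|^2$ with $\phi(h)=0$, in a space of dimension at most $\sum_i(\ell_i-1)\le L-1$. Select $u\in I$ with the largest $\|\phi(u)\|$, and remove from $I$ every $v$ with $\langle\phi(u),\phi(v)\rangle\ge0$, including $u$. Each removed $v$ satisfies
$$d(u,v)\le\|\phi(u)\|^2+\|\phi(v)\|^2\le2d(u,h).$$
Repeat until $I$ is empty. The selected vectors have pairwise negative inner products, and $\mathbb R^{L-1}$ contains at most $L$ such vectors. ∎

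## 3 Worst-case analysis

A component need not poll the global minimizer, since any better component will do. This section shows that this freedom saves at most a factor $n$.

**Definition 3 (Threshold).** The number $m^*(n,\ell)$ is the least $m$ such that every $F:[\ell]^n\to\mathbb R$ admits a one-hot distance with no spurious local minimum.

Let $V(n,\ell)$ count the words of $[\ell]^n$ in which the number $t$ of letters outside $\{1,2\}$ is at most the number $s$ of letters equal to $1$:
$$V(n,\ell)=\sum_{\substack{0\le t\le s\\ s+t\le n}}\frac{n!}{s!\,t!\,(n-s-t)!}\,(\ell-2)^t .$$

**Theorem 2 (Worst-case threshold).** *For all $n\ge1$ and $\ell\ge2$,*
$$\frac{V(n,\ell)}{n}\le m^*(n,\ell)+1\le V(n,\ell).$$
*Moreover, $m^*(2,\ell)=\ell+1$.*

*Proof. Upper bound.* Let $h$ minimize $F$. Give weight $0$ to each category $h_i$ and weight $1$ to all others. Fix $u$ and set $\delta_i(a)=d_i(u_i,a)-d_i(u_i,h_i)$. The ball in (1) is $\{v:\sum_i\delta_i(v_i)\le0\}$.

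The sorted values of $\delta_i$ are $(-1,0,1,\dots,1)$ if $u_i\ne h_i$, and $(0,1,1,\dots,1)$ otherwise. The second list dominates the first term by term. The ball is therefore largest when $u_i\neq h_i$ for all $i$, and its size is then $V(n,\ell)$. Thus $m+1=V(n,\ell)$ puts $h$ in every neighborhood.

*Lower bound.* Consider
$$F(u)=|\{i<n:u_i\ne u_{i+1}\}|+\frac{u_1}{\ell+1}. \tag{3}$$
Its $\ell$ best components are $\bar1,\dots,\bar\ell$, in this order. Suppose a one-hot distance leaves no spurious local minimum. Then each $\bar a$ with $a\ge2$ has a neighbor $\bar b$ with $b<a$.

Let $W_c=\sum_i\theta_{i,c}$. If the maximum of $W$ is attained at some $a\ge2$, take this $a$ and a corresponding $b$. Otherwise take $a=2$ and $b=1$. In both cases $\bar b\in\mathcal N(\bar a;m)$ and
$$R:=d(\bar a,\bar b)=W_a+W_b\ge\max_cW_c .$$
In particular, $d(\bar a,\bar c)\le2R$ for every $c$.

Let $v$ have $s$ letters equal to $a$ and $t\le s$ letters outside $\{a,b\}$. Let $\sigma$ be the cyclic shift of words. Over $n$ shifts, each letter of $v$ visits each position once, so
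$$\sum_{k=0}^{n-1}d(\bar a,\sigma^kv)=\sum_{j=1}^n d(\bar a,\overline{v_j})\le(n-s-t)R+2tR\le nR. \tag{4}$$
Hence $B(\bar a;R)$ contains a shift of $v$. There are $V(n,\ell)$ such words $v$, and each orbit has at most $n$ elements. By (1), $m+1\ge V(n,\ell)/n$.

*Two variables.* The ball $B(\bar a;R)$ contains the four words of $\{a,b\}^2$. By (4), it also contains $(a,c)$ or $(c,a)$ for each $c\notin\{a,b\}$. Thus $m+1\ge\ell+2$.

Conversely, take the weights of the upper bound and multiply those of the second variable by $3$. A word with $\delta_1(v_1)+\delta_2(v_2)\le0$ has either $v_2=u_2$, or $v_2=h_2$ and $v_1\in\{u_1,h_1\}$. There are at most $\ell+2$ such words. ∎

For example, with two variables in $\{\text{Red},\text{Blue},\text{Green}\}$, the rule of [1] polls three neighbors. Every tie-free choice of weights then leaves a spurious local minimum of (3), whereas four neighbors suffice for every objective.

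**Corollary 1 (Growth of the threshold).** *For fixed $n$, $m^*(n,\ell)=\Theta(\ell^{\lfloor n/2\rfloor})$. For fixed $\ell\ge3$,*
$$\lim_{n\to\infty}m^*(n,\ell)^{1/n}=1+2\sqrt{\ell-2}>\sqrt\ell .$$

*Proof.* The first claim holds because $V(n,\ell)$ is a polynomial of degree $\lfloor n/2\rfloor$ in $\ell$.

For the second, let $\rho=\sqrt{\ell-2}$ and $\beta=1+2\rho$. Draw letters independently, with probability $\rho/\beta$ for letter $1$, $1/\beta$ for letter $2$, and $1/(\rho\beta)$ for each other letter. A word has probability $\rho^{s-t}\beta^{-n}$, so $V(n,\ell)\le\beta^n$.

The difference $s-t$ is a symmetric random walk. For even $n$, let $(p_k)$ be its law at time $n/2$, supported on $n+1$ values. Then $\mathbb P(s=t)=\sum_kp_k^2\ge1/(n+1)$, so $V(n,\ell)\ge\beta^n/(n+1)$. Appending the letter $2$ shows that $V$ is nondecreasing in $n$, which handles odd $n$. ∎

With a fixed number of variables, the worst-case order is also the typical one.

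**Corollary 2 (Typical objectives with few variables).** *Fix $n$, and let $F$ be a random objective on $[\ell]^n$. With probability tending to one as $\ell\to\infty$, every one-hot distance without spurious local minimum requires $m+1\ge\frac1n\big(\frac{\ell}{5n}\big)^{\lfloor n/2\rfloor}$.*

*Proof.* Call a nonoptimal component *fresh* if it differs in every variable from every better component. Given the $j$ best components, with $1\le j\le\ell/(2n)$, the next one is fresh with probability at least $(1-j/\ell)^n\ge1/2$. With probability tending to one, there are thus $k\ge\ell/(5n)$ fresh components.

Relabel the categories so that these are $\bar1,\dots,\bar k$, and let $a\in[k]$ maximize $W_a$. Any component better than $\bar a$ is at distance at least $W_a$ from it, so $m+1\ge|B(\bar a;W_a)|$.

If at least half the letters of $v\in[k]^n$ equal $a$, the sum in (4) is at most $nW_a$. Hence a shift of $v$ lies in $B(\bar a;W_a)$. There are at least $k^{\lfloor n/2\rfloor}$ such words. ∎

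## 4 Analysis for random objectives

The analysis has three parts. A concentration inequality is first proved for fixed neighborhoods. It is then applied to all geometric distances at once, and finally to all product distances.

### 4.1 Concentration of the number of local minima

The following form of Finner's inequality [13] is used. Let $g_1,\dots,g_k$ be nonnegative functions of independent random variables, and suppose each variable enters at most $\Delta\ge1$ of the functions. Then
$$\mathbb E\prod_jg_j\le\prod_j\big(\mathbb E\,g_j^\Delta\big)^{1/\Delta}. \tag{5}$$
Applying (5) directly to the indicators of local minimality, as in read-$k$ tail bounds [14], would only reach $m\approx N^{1/3}$. The next lemma gains a factor $m+1$ in the exponent by applying it to the minimum values over the neighborhoods.

**Lemma 2 (Concentration).** *Let $Y\subseteq\mathcal X^{\rm cat}$. For $u\in Y$, let $A_u\ni u$ be a fixed set of $M$ components. Suppose each component lies in at most $\Delta$ of these sets, where $\Delta\ge M$. For a random objective $F$, let $Z$ count the $u\in Y$ that minimize $F$ on $A_u$, and let $\mu=|Y|/M$. For $0<\varepsilon\le1$,*
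$$\mathbb P\big(|Z-\mu|\ge\varepsilon\mu\big)\le2\exp\Big(-\frac{\varepsilon^2|Y|}{64\Delta}\Big).$$

*Proof.* Only the ranking matters, so take the values of $F$ to be exponential with rate $1$. Let $X_1,\dots,X_N$ list the components by increasing value; this is a uniform permutation. By Rényi's representation [12],
$$F(X_j)=\sum_{k\le j}\frac{E_k}{N-k+1},$$
where the $E_k$ are independent exponential variables of rate $1$, independent of the permutation.

Let $U_j$ be the set of $u\in Y$ such that $A_u$ contains none of $X_1,\dots,X_{j-1}$, and let $p_j=|U_j|/(N-j+1)$. Since $u\in A_u$, the set $U_j$ contains none of $X_1,\dots,X_{j-1}$. Thus $p_j$ is the conditional probability that $X_j\in U_j$. Moreover,
$$Z=\sum_j\mathbf 1[X_j\in U_j],\qquad T:=\sum_{u\in Y}\min_{A_u}F=\sum_jp_jE_j .$$

Let $\tau>-1$ and $\lambda=\ln(1+\tau)$. Given the first $j-1$ pairs $(X_k,E_k)$, the variables $e^{\lambda\mathbf 1[X_j\in U_j]}$ and $e^{-\tau p_jE_j}$ are independent. Their conditional means are $1+\tau p_j$ and $(1+\tau p_j)^{-1}$. Consequently,
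$$\mathbb E\,e^{\lambda Z-\tau T}=1 .$$

Set $K=|Y|/\Delta$ and $\tau=sM/\Delta$ with $|s|\le1/2$. Then $|\tau|\le|s|$ and $\tau\mu=Ks$. Each $\min_{A_u}F$ is exponential with rate $M$, so (5) gives $\mathbb E\,e^{\tau T}\le(1-s)^{-K}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,e^{\lambda Z/2}\le\big(\mathbb E\,e^{\lambda Z-\tau T}\big)^{1/2}\big(\mathbb E\,e^{\tau T}\big)^{1/2}\le e^{K(s+s^2)/2}.$$
Since $\lambda\mu\ge(\tau-\tau^2)\mu\ge K(s-s^2)$, it follows that $\mathbb E\,e^{\lambda(Z-\mu)/2}\le e^{Ks^2}$.

Finally, $\lambda$ has the sign of $s$ and $|\lambda|\mu\ge K|s|/2$. Markov's inequality bounds the corresponding tail by $\exp(Ks^2-K\varepsilon|s|/4)$. Take $s=\pm\varepsilon/8$. ∎

The number of cases to which this bound must be applied is small.

**Lemma 3 (Number of neighborhood systems).** *For a given $m$, product distances induce at most $N^{3L^2/2}$ different families $(\mathcal N(u;m))_u$.*

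*Proof.* A product distance is linear in its $p=\sum_i\binom{\ell_i}2\le L^2/2$ entries. Its neighborhoods are determined by the signs of $k<N^3$ linear forms $d(u,v)-d(u,v')$. The corresponding hyperplanes cut $\mathbb R^p$ into at most $\sum_{j\le p}\binom kj\le(k+1)^p\le N^{3p}$ open cells. ∎

### 4.2 Geometric distances

Below the square root, every geometric distance leaves about as many local minima as neighborhoods chosen without looking at the objective.

**Theorem 3 (No gain from tuning).** *Let $F$ be a random objective, let $0<\varepsilon\le1$, and suppose*
$$m+1\le\frac{\varepsilon\sqrt N}{12L^2\sqrt{\ln N}} .$$
*With probability at least $1-2N^{-L^2/2}$, all geometric distances $d$ simultaneously satisfy*
$$(1-\varepsilon)\frac N{m+1}\le Z(F,d,m)\le(1+\varepsilon)\frac N{m+1}.$$

*Proof.* For a fixed geometric distance, Lemma 1 allows Lemma 2 to be applied with $Y=\mathcal X^{\rm cat}$, $M=m+1$ and $\Delta=L^2(m+1)^2$. The hypothesis gives $\varepsilon^2N/(64\Delta)\ge2L^2\ln N$. A union bound over the families of Lemma 3 completes the proof. ∎

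### 4.3 General product distances

Without the geometric assumption, Lemma 1 fails and tuning does help. Symmetry still limits the gain. A category that is cheap to enter from many others is also cheap to leave, so components containing many such categories spend their poll on these exits.

**Theorem 4 (Gain of general product distances).** *Let $F$ be a random objective on $[\ell]^n$.*

*i) There is a product distance $d$, depending only on the global minimizer of $F$, such that*
$$\mathbb E\,Z(F,d,m)\le1+\frac{4^nN}{(m+1)^2}.$$

*ii) Let the integers $2\le q\le\ell$ and $1\le j\le n/2$ satisfy $q^j\ge m+1$. With probability at least*
$$1-2N^{3L^2/2}\exp\big(-2^{-n-8}(\ell/q)^{n-2j}\big),$$
*all product distances $d$ simultaneously satisfy $Z(F,d,m)\ge\dfrac{\ell^{\,n-j}}{2(m+1)}$.*

*Proof.* i) Let $h$ be the global minimizer. For $a\ne b$, set $d_i(a,b)=1$ if $h_i\in\{a,b\}$, and $d_i(a,b)=n+1$ otherwise. Remove ties by a perturbation depending only on $h$.

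Fix $u$ and let $J=\{i:u_i=h_i\}$. Every $v\in B(u;d(u,h))$ has $v_i\in\{u_i,h_i\}$ for $i\notin J$, so this ball has at most $2^n\ell^{|J|}$ elements. By (1), $h\notin\mathcal N(u;m)$ forces $\ell^{|J|}>2^{-n}(m+1)$.

There are at most $2^n$ such sets $J$, and each corresponds to at most $N/\ell^{|J|}$ components. Hence at most $4^nN/(m+1)$ neighborhoods miss $h$. Given $h$, the other values are exchangeable, so the center of each such neighborhood is a local minimum with probability $1/(m+1)$. The only other local minimum is $h$.

ii) Fix a product distance $d$. Let $t_i(a)$ be the $q$-th smallest of the values $d_i(a,b)$, $b\in[\ell]$. Let $t_i=\min_at_i(a)>0$, attained at $a_i$. Let $J$ index $j$ smallest values among the $t_i$, and set
$$R=\sum_{i\in J}t_i,\qquad Y=\{u:u_i=a_i\text{ for all }i\in J\}.$$
For $u\in Y$, changes in the variables of $J$ alone give $q^j\ge m+1$ elements of $B(u;R)$. Thus $\mathcal N(u;m)\subseteq B(u;R)$.

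Fix any $h$, and suppose $u\in Y$ has $h\in\mathcal N(u;m)$. Every $i\notin J$ satisfies $t_i\ge R/j$, so at most $j$ of these indices have $d_i(u_i,h_i)\ge t_i$. For the others, symmetry gives $d_i(h_i,u_i)<t_i\le t_i(h_i)$, which leaves fewer than $q$ choices for $u_i$. The number of such $u$ is therefore at most
$$\binom{n-j}{j}\ell^{\,j}q^{n-2j}\le\Delta:=2^n\ell^{\,j}q^{n-2j}.$$

Here $\Delta\ge m+1$, $|Y|=\ell^{\,n-j}$ and $|Y|/\Delta=2^{-n}(\ell/q)^{n-2j}$. Lemma 2 with $\varepsilon=1/2$ bounds the probability that $Y$ contains fewer than $|Y|/(2(m+1))$ local minima. Apply this to one representative distance for each family of Lemma 3, and take a union bound. ∎

The main result now follows.

**Theorem 5 (Square-root law).** *Let $n,\ell\to\infty$, $N=\ell^n$ and $m=N^{\alpha+o(1)}$, with $\alpha\in(0,1)$ fixed.*

*i) If $\alpha>1/2$, then eventually every $F:[\ell]^n\to\mathbb R$ admits a one-hot distance with no spurious local minimum.*

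*ii) If $\alpha<1/2$ and $F$ is a random objective, then, in probability,*
$$\max_{d\ \rm geometric}\Big|\frac{m+1}{N}Z(F,d,m)-1\Big|\to0
\qquad\text{and}\qquad
\min_{d\ \rm product}\frac{\ln Z(F,d,m)}{\ln N}\to1-2\alpha .$$

*Proof.* In this regime, $4^n$ and $L=n\ell$ are both $N^{o(1)}$. Part i) follows from Theorem 1 with $r=1$. The first limit in ii) follows from Theorem 3. The upper bound in the second limit follows from Theorem 4 i) and Markov's inequality.

For the lower bound, fix $\eta>0$ small enough that $\gamma=(\alpha+\eta)/(1-\eta)$ lies in $(0,1/2)$. Take $q=\lceil\ell^{1-\eta}\rceil$ and $j=\lceil\gamma n\rceil$. Eventually $j\le n/2$ and $q^j\ge N^{\alpha+\eta}\ge m+1$. Moreover,
$$2^{-n-8}(\ell/q)^{n-2j}=N^{\eta(1-2\gamma)+o(1)},$$
which dominates $L^2\ln N$. By Theorem 4 ii), with probability tending to one, all product distances satisfy $Z(F,d,m)\ge N^{1-\gamma-\alpha-o(1)}$. Let $\eta\to0$. ∎

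## 5 Interactions with quantitative variables

Theorem 1 applies to constrained mixed-variable problems whose best categorical component takes few values as $z$ varies.

**Corollary 3 (Few competing components).** *Let $H$ use at most $\min_i\sqrt{\ell_i}$ categories of each variable. Suppose $H$ contains a minimizer of $f(\cdot,z)$ on $\{u:(u,z)\in\Omega\}$ whenever this set is nonempty. If $m+1\ge3^n\sqrt N$, there is a one-hot distance with the following property: whenever a feasible point can be feasibly improved by changing its categorical component, its categorical poll contains a feasible improvement.*

*Proof.* By Theorem 1, every neighborhood contains $H$. ∎

Some restriction on the interactions is necessary, even with one continuous variable and convex quadratic restrictions $f(u,\cdot)$.

**Theorem 6 (Unrestricted interactions).** *Suppose $m<\frac{N-1}{e}\,N^{-3L^2/(2(N-1))}$. There is an ordering $u_{(1)},\dots,u_{(N)}$ of $\mathcal X^{\rm cat}$ such that, for every product distance, the function*
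$$f(u_{(j)},z)=(z-j)^2+\tfrac32j,\qquad z\in\mathbb R,$$
*has a nonglobal point that is a local minimum of all four types. With $N-1$ neighbors, its only local minimum is the global one.*

*Proof.* A local minimum must have the form $(u_{(j)},j)$, and the global minimum corresponds to $j=1$. For $i\ne j$, the difference
$$f(u_{(i)},j)-f(u_{(j)},j)=(j-i)\big(j-i-\tfrac32\big)$$
is negative if $i=j-1$ and positive otherwise. By continuity, a point $(u_{(j)},j)$ with $j\ge2$ is therefore a local minimum of each type exactly when $u_{(j-1)}\notin\mathcal N(u_{(j)};m)$.

A given neighborhood family eliminates all these points for at most $Nm^{N-1}$ orderings: choose $u_{(N)}$, then each predecessor in turn. By Lemma 3, all product distances together do so for at most
$$N^{3L^2/2}\,N\,m^{N-1}<N\Big(\frac{N-1}e\Big)^{N-1}\le N!$$
orderings. Some ordering remains. ∎

In the regime of Theorem 5, the bound on $m$ in Theorem 6 is $(1/e-o(1))N$.

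## 6 Discussion

The exponent $1/2$ selected empirically in [1] is the one at which a product distance becomes able to remove all spurious local minima on the categorical set. For geometric distances the transition is abrupt: the least number of local minima falls from about $\sqrt N$ to one. General correlation matrices make the transition gradual but do not move it.

Theorem 6 also gives a role to the extended poll. If it minimized $f(u,\cdot)$ exactly for each polled $u$, the relevant objective would be $F(u)=\min_zf(u,z)$. Theorem 1 would then bring the required number of neighbors from order $N$ back to at most $3^n\sqrt N$.

The results have limits. Theorems 3 to 6 are informative only for large categorical sets, whereas Theorem 2 applies at every size but leaves a factor $n$ open for $n\ge3$. The lower bounds concern worst-case and random objectives, and structured problems may need fewer neighbors. Kernels with negative correlations or unequal variances, and the constraint-aware neighborhoods of [2], are not covered.

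## References

[1] C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel and C. Tribes. CatMADS: Mesh Adaptive Direct Search for constrained blackbox optimization with categorical variables. arXiv:2506.06937, 2025.

[2] C. Audet, Y. Diouane, E. Hallé-Hannan, S. Le Digabel and C. Tribes. Surrogate-based categorical neighborhoods for mixed-variable blackbox optimization. arXiv:2603.27839, 2026.

[3] E. Hallé-Hannan and C. Tribes. NomadBBO: A direct-search framework for constrained mixed-variable blackbox optimization in Python. arXiv:2609.19333, 2026.

[4] Y. Zhang, S. Tao, W. Chen and D. W. Apley. A latent variable approach to Gaussian process modeling with qualitative and quantitative factors. *Technometrics* 62, 2020.

[5] S. Kauffman and S. Levin. Towards a general theory of adaptive walks on rugged landscapes. *Journal of Theoretical Biology* 128, 1987.

[6] P. Baldi, Y. Rinott and C. Stein. A normal approximation for the number of local maxima of a random function on a graph. In *Probability, Statistics, and Mathematics*, Academic Press, 1989.

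[7] S. Pahujani and J. Krug. Complexity and accessibility of random landscapes. arXiv:2502.05896, 2025.

[8] M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11, 2010.

[9] H. Diwan, J. Gou, C. Musco, C. Musco and T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. *NeurIPS*, 2024.

[10] G. O. H. Katona. A simple proof of the Erdős–Chao Ko–Rado theorem. *Journal of Combinatorial Theory B* 13, 1972.

[11] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM* 21, 1974.

[12] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae* 4, 1953.

[13] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

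[14] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms* 47, 2015.
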